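# Reinforcement Learning, at a Price per Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Lu, Van Roy, Dwaracherla, Ibrahimi, Osband, and Wen bounds the regret of an arbitrary agent in terms of the information it needs and the rate at which it gives up reward to obtain it. We prove this theorem, in full generality and with the same constant, by checking how one potential changes over one timestep. The proof uses no auxiliary lemma. The same device shortens the analyses of their two examples with delayed consequences. It removes an unproved conjecture from the first and gives a regret bound independent of the number of episodes in the second.

## 1 Introduction

*"Take care of the pence, and the pounds will take care of themselves."*

The proverb assumes that all accounts are kept in one currency. A learning agent has two, reward and information, and it may spend the first long before it receives the second. Once we put a price on bits and decide when to credit them, a single account suffices, and it can be checked one timestep at a time.

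### 1.1 Sums Versus Potentials

Russo and Van Roy (2016) introduced the information ratio for bandits and converted it into a regret bound using the Cauchy–Schwarz inequality and the chain rule. Lu et al. (2023, Section 4.4) extended this bound to general environments, general learning targets, and information that arrives up to $\tau$ timesteps late. Theirs is the only proof we know at that level of generality. It manipulates three sums in turn. A preliminary theorem writes regret as a sum of shortfalls. Cauchy–Schwarz then separates information ratios from information gains. Finally, the overlapping gains are expanded into a double sum, which is reordered and telescoped.

We replace these three stages with one potential, built from familiar parts. Trading regret against information additively appears in Lattimore and György (2021), Foster et al. (2021, 2022), and Xu and Zeevi (2023). The closest precedent is the regularized information-directed sampling of Hao and Lattimore (2022), which prices the information gained over whole episodes. Adding a value function to accumulated reward is a standard device, which underlies reward shaping (Ng et al., 1999) and the performance difference lemma (Kakade and Langford, 2002). Including a window of values in a potential is common in the study of systems with delay (Krasovskii, 1963). Our contribution is to combine these parts so that delayed reward and delayed information are handled in the same step.

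### 1.2 Preview

Section 2 recalls the model. Section 3 states the theorem and gives its complete proof. Section 4 presents examples, two of which are analyzed in the appendices. The proof of the theorem does not depend on them.

## 2 Environments and Agents

We use the formulation of Lu et al. (2023).

### 2.1 Rewards and Regret

An environment $\mathcal E=(\mathcal A,\mathcal O,\rho)$ has finite action and observation sets and a random observation law $\rho$. Given the history $H_t=(A_0,O_1,\ldots,A_{t-1},O_t)$, the agent chooses $A_t$ and then observes $O_{t+1}$, where
$$\mathbb P(O_{t+1}=o\mid \mathcal E,H_t,A_t)=\rho(o|H_t,A_t).$$
It earns $R_{t+1}=r(H_t,A_t,O_{t+1})$ for a known function $r$.

Fix a horizon $T$. Let $V_\pi(h)$ be the expected reward that policy $\pi$ collects in $\mathcal E$ from history $h$ until time $T$. In particular, $V_\pi(H_T)=0$. Let
$$Q_\pi(h,a)=\sum_{o\in\mathcal O}\rho(o|h,a)\big(r(h,a,o)+V_\pi(h,a,o)\big),\tag{1}$$
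and let $V_*=\sup_\pi V_\pi$ and $Q_*=\sup_\pi Q_\pi$. These quantities are bounded, since only finitely many histories have duration at most $T$. The agent's regret is
$$\mathrm{Regret}(T|\pi_{\rm agent})=\mathbb E\big[V_*(H_0)-(R_1+\cdots+R_T)\big].$$

### 2.2 Epistemic State and Learning Target

The agent's knowledge at each time $t\ge0$ is held in an *epistemic state* $P_t$. What it seeks to learn is a random variable $\chi$, the *learning target*. The information it still lacks at time $t$ is the conditional mutual information
$$J_t=\mathbb I(\chi;\mathcal E|P_t)\ge 0.$$
As in Lu et al., the initial epistemic state is uninformative, so $J_0=\mathbb I(\chi;\mathcal E)$.

## 3 Cost-Benefit Analysis

### 3.1 The Information Ratio

For a positive integer $\tau$, write the expected shortfall and the average information gain as
$$\Delta_t=\mathbb E[V_*(H_t)-Q_*(H_t,A_t)],\qquad g_t=\frac{J_t-J_{t+\tau}}{\tau}.$$
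Given tolerances $\epsilon=(\epsilon_0,\ldots,\epsilon_{T-1})$, the *information ratio* is
$$\Gamma_{\tau,\epsilon,t}=\frac{(\Delta_t-\epsilon_t)_+^2}{g_t},$$
with $0/0=0$ and $x/0=\infty$ for $x>0$.

### 3.2 A Regret Bound

The following is the main theorem of Lu et al. They state it for nonnegative tolerances, but the sign plays no role. The right-hand side is read as $\infty$ if either factor under the root is infinite.

**Theorem 1 (regret bound).** *If $\mathbb I(\chi;\mathcal E|P_t)$ is nonincreasing in $t$, then, for every positive integer $\tau$ and every $\epsilon\in\mathbb R^T$,*
$$\mathrm{Regret}(T|\pi_{\rm agent})\le\sqrt{\mathbb I(\chi;\mathcal E)\sum_{t=0}^{T-1}\Gamma_{\tau,\epsilon,t}}+\sum_{t=0}^{T-1}\epsilon_t.$$

The potential can be thought of as the agent's wealth. It counts reward earned and reward still attainable, less a charge of $\lambda$ for each missing bit, averaged over a window of $\tau$ timesteps.

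*Proof.* We may assume that $J_0$ and all the ratios are finite. For $\lambda>0$, let
$$W_t=\mathbb E\big[R_1+\cdots+R_t+V_*(H_t)\big]-\lambda\,\frac{J_t+\cdots+J_{t+\tau-1}}{\tau}.$$
For $t<T$,
$$W_t-W_{t+1}\overset{(a)}{\le}\Delta_t-\lambda g_t\overset{(b)}{\le}\epsilon_t+\frac{\Gamma_{\tau,\epsilon,t}}{4\lambda}.\tag{2}$$
Step (a) holds because (1) and $V_\pi\le V_*$ give $\mathbb E[Q_*(H_t,A_t)]\le\mathbb E[R_{t+1}+V_*(H_{t+1})]$. Step (b) holds because $\Delta_t-\epsilon_t\le\sqrt{g_t\Gamma_{\tau,\epsilon,t}}\le\lambda g_t+\Gamma_{\tau,\epsilon,t}/(4\lambda)$. Since $V_*(H_T)=0$ and every $J_t$ lies in $[0,J_0]$,
$$\mathrm{Regret}(T|\pi_{\rm agent})\le\lambda J_0+W_0-W_T\le\lambda J_0+\frac1{4\lambda}\sum_{t=0}^{T-1}\Gamma_{\tau,\epsilon,t}+\sum_{t=0}^{T-1}\epsilon_t.\tag{3}$$
The infimum over $\lambda>0$ is the stated bound. ∎

The original proof is also elementary, and the saving is in its structure. The inequality $V_\pi\le V_*$ takes the place of the shortfall decomposition theorem and its corollary, and no optimal policy is needed. Shifting the window by one position takes the place of the double sum. An inequality between two numbers, followed by a choice of $\lambda$, takes the place of Cauchy–Schwarz across time. Only one summation remains.

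The companion bound of Lu et al., which compares the agent with a target policy $\pi_\chi$ determined by $\chi$, follows in the same way. Let
$$\Gamma_{\tau,\pi_\chi,t}=\frac{\big(\mathbb E[V_{\pi_\chi}(H_t)-Q_{\pi_\chi}(H_t,A_t)]\big)_+^2}{g_t}.$$
For $\pi_\chi$ to serve as a baseline, $O_{t+1}$ must still have law $\rho(\cdot|H_t,A_t)$ when we condition on $\chi$ along with $(\mathcal E,H_t,A_t)$. This requirement is implicit in their derivation and is automatic when $\mathcal E$ determines $\chi$.

**Corollary 2 (target policy as baseline).** *Under this requirement and the hypothesis of Theorem 1,*
$$\mathrm{Regret}(T|\pi_{\rm agent})\le\sqrt{\mathbb I(\chi;\mathcal E)\sum_{t=0}^{T-1}\Gamma_{\tau,\pi_\chi,t}}+\mathrm{Regret}(T|\pi_\chi).$$

*Proof.* Repeat the proof with $\epsilon=0$ and with $V_{\pi_\chi},Q_{\pi_\chi}$ in place of $V_*,Q_*$. Step (a) is then an equality by (1), and the left-hand side of (3) becomes $\mathrm{Regret}(T|\pi_{\rm agent})-\mathrm{Regret}(T|\pi_\chi)$. ∎

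## 4 Examples

### 4.1 A Delayed Coin

The bound is attained for every $\tau$. Let $\chi$ be a fair coin that the agent guesses at each of $T=\tau$ timesteps. Observations are blank until time $\tau$, when the coin is shown and the agent earns one unit per correct guess. With $P_t=H_t$, $\epsilon=0$, and information measured in bits, we have $\Delta_t=1/2$, $g_t=1/\tau$, and $\Gamma_{\tau,0,t}=\tau/4$. Both sides of Theorem 1 equal $\tau/2$.

### 4.2 Thompson Sampling on a Ring

Consider the ring environment of Lu et al. (Section 4.5.2). A state in $\mathcal S$ consists of one of $M\ge3$ positions on a ring and a phase in $\{0,\ldots,\tau-1\}$. Before the final phase, a state-action pair $x$ moves the position up by one with probability $p(x)$ and down by one otherwise, and the phase advances. The probabilities $p(x)$ are independent and uniform on $[0,1]$. After the final phase, the state resets to $S_0$. Rewards $r(s,a,s')\in[0,1]$ are known. At the start of each episode, the agent $\pi_{\rm TS}$ draws a model from its posterior, and it acts optimally for that model throughout the episode.

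Let $N=|\mathcal S||\mathcal A|$. For $\delta\in\{1/2,1/3,\ldots\}$ and $\Lambda=\ln(2N/\delta)$, Lu et al. use five lemmas to bound regret by
$$\tau^2\sqrt{6NT\Lambda\ln(1/\delta)}+\tau^2T\Big(3\delta+\sqrt{6\max\{3,\ln(2/\delta)\}\,\delta\Lambda}\Big).\tag{4}$$
Their result assumes an "optimism conjecture," which compares sampled and true optimal values in the middle of an episode. A potential, however, needs to be compared with regret only at times $0$ and $T$. We may therefore build it from the sampled value function, and the conjecture is not needed. Appendix A establishes the following result.

**Theorem 3 (ring).** *For all $T\ge1$,*
$$\mathrm{Regret}(T|\pi_{\rm TS})\le\tau\sqrt{\tfrac12NT\ln(2eN)\ln\Big(1+\frac T{2N}\Big)}+\tau,$$
*and the right-hand side is at most (4) for every $\delta\in\{1/2,1/3,\ldots\}$.*

The rate is not new; see Osband and Van Roy (2017), Lu and Van Roy (2019), and, for minimax rates, Goo and Hong (2026). The use of sampled values comes from Osband et al. (2013). Our purpose is to give a short and unconditional route to (4).

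### 4.3 Information-Directed Sampling on a Chain

In the chain environment of Lu et al. (Section 4.5.3), each episode lasts $\tau\ge2$ timesteps and starts at state $0$. At a state $s\le\tau-2$, the agent either advances to $s+1$ without reward or exits. Exiting earns a known reward $r_s\in[0,1)$, after which the agent idles until the episode ends. On leaving state $\tau-1$, the agent earns and observes $\theta$, a fair bit that is the same in every episode.

The *value-IDS* agent of their Appendix B randomizes its action $A$ at state $s$ to minimize a ratio. The numerator is the squared conditional expected shortfall. The denominator is the information that $(A,Q_*(s,A))$ carries about the optimal action at $s$, where $Q_*(s,\cdot)$ counts reward in the current episode only.

Lu et al. prove the bound $\sqrt{\tau T/8}$ by an induction with three cases, and they ask for a more transparent analysis. Appendix B below gives a direct one. It also shows that wealth never decreases at the price $\lambda=\tau$, so regret stays bounded.

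**Theorem 4 (chain).** *If $T$ is a multiple of $\tau$, value-IDS satisfies*
$$\mathrm{Regret}(T|\pi_{\rm agent})\le\min\big\{\sqrt{\tau T/8},\ \tau\big\}.$$

## 5 Closing Remarks

The proof of Theorem 1 uses nothing about mutual information beyond the fact that $J_t$ is nonnegative and nonincreasing. Any other measure of uncertainty with these properties can be priced in the same way.

The examples have limits. We have bypassed the optimism conjecture without deciding it. Our analysis of the chain uses the fairness of $\theta$. A result of Chao Qin, reported by Lu et al. (Section 4.5.3), shows that a bound of this kind cannot hold uniformly over priors.

## Appendix A: Analysis of Thompson Sampling on a Ring

We use one published fact. If $X\sim\mathrm{Beta}(\alpha,\beta)$, then
$$\mathbb E\big[e^{u(X-\mathbb E[X])}\big]\le \exp\Big(\frac{u^2}{8(\alpha+\beta+1)}\Big)\quad\text{for all real }u$$
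(Marchal and Arbel, 2017, Theorem 1 of the arXiv version). By Chernoff's bound, for $z\ge0$,
$$\mathbb P\big((\alpha+\beta+1)(X-\mathbb E[X])^2>z\big)\le2e^{-2z}.$$

*Proof of Theorem 3.* Let $n_t(x)$ count visits to the pair $x$ before time $t$. At the start of episode $\ell$, each $p(x)$ has a beta posterior whose parameters sum to $n_{\ell\tau}(x)+2$. Denote its mean by $\bar p_\ell(x)$ and the agent's sample by $\hat p_\ell(x)$. A union bound over pairs outside the final phase gives
$$\mathbb E\Big[\max_x\,(n_{\ell\tau}(x)+3)\big(\hat p_\ell(x)-\bar p_\ell(x)\big)^2\Big]\le\int_0^\infty\min\{1,2Ne^{-2z}\}\,dz=c,\tag{5}$$
where $c=\frac12\ln(2eN)$.

Let $\hat V_\ell$ be the optimal within-episode value function of the sampled model. The sampled and true models have the same distribution. Hence, for every $\ell$, $\mathbb E[\hat V_\ell(S_0)]$ equals the expected optimal return $v$ of one episode.

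Suppose first that $T=L\tau$. With $\ell=\lfloor t/\tau\rfloor$ and $\lambda>0$, define
$$W_t=\mathbb E\big[R_1+\cdots+R_t+\hat V_\ell(S_t)\big]+(L-\ell-1)v+\lambda\,\mathbb E\Big[\sum_x\ln\Big(1+\frac{n_t(x)}2\Big)\Big].$$
In the final phase of an episode, $\hat V_\ell(S_t)=R_{t+1}$ and $\mathbb E[\hat V_{\ell+1}(S_{t+1})]=v$, so $W_t\le W_{t+1}$.

In any other phase, let $x=(S_t,A_t)$ and $n=n_t(x)$. This pair has not been visited earlier in the episode, so $n=n_{\ell\tau}(x)$. Given $H_t$, $A_t$, and the sampled model, $p(x)$ still has mean $\bar p_\ell(x)$. The quantity $R_{t+1}+\hat V_\ell(S_{t+1})$ takes one of two values in $[0,\tau]$, according to the direction of the move. Its conditional expectation averages these values with weight $\bar p_\ell(x)$ on the upward move, whereas $\hat V_\ell(S_t)$ averages them with weight $\hat p_\ell(x)$. The sum of logarithms grows by $\ln\frac{n+3}{n+2}\ge\frac1{n+3}$. Therefore, by (5),
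$$W_t-W_{t+1}\le\mathbb E\Big[\tau|\hat p_\ell(x)-\bar p_\ell(x)|-\frac\lambda{n+3}\Big]\le\frac{\tau^2}{4\lambda}\,\mathbb E\Big[(n+3)\big(\hat p_\ell(x)-\bar p_\ell(x)\big)^2\Big]\le\frac{\tau^2c}{4\lambda}.$$

Now $W_0=Lv=\mathbb E[V_*(H_0)]$. By concavity, the sum of logarithms at time $T$ is at most $N\ln(1+T/(2N))$. Thus
$$\mathrm{Regret}(T|\pi_{\rm TS})\le\lambda N\ln\Big(1+\frac T{2N}\Big)+\frac{T\tau^2c}{4\lambda}.$$
Minimizing over $\lambda$ gives the first term of the theorem. For general $T$, the incomplete final episode adds at most $\tau$.

To compare with (4), note that $c\le\Lambda$ and that $\ln(1+u)\le\ln(1/\delta)+\delta u$ for $u\ge0$. Our bound is therefore at most
$$\tau\sqrt{NT\Lambda\ln(1/\delta)}+\tau+\tau T\sqrt{\delta\Lambda/2}.$$
The first two terms together are at most the first term of (4), since $(\sqrt6-1)\sqrt{\ln4\,\ln2}>1$. The third is at most the second term of (4). ∎

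## Appendix B: Analysis of Value-IDS on a Chain

*Proof of Theorem 4.* Let $y_s=1-\max\{r_s,\ldots,r_{\tau-2}\}$ for $s\le\tau-2$, and let $y_{\tau-1}=1$. Consider an agent at state $s\le\tau-2$ that has not seen $\theta$. Let $\nu_s$ be its probability of advancing and $d_s$ its expected shortfall. Write $a=y_s$ and $b=y_{s+1}$, so that $0<a\le b\le1$. Advancing is worth $1$ if $\theta=1$ and $1-b$ if $\theta=0$. We claim that
$$\nu_s\ge a/b,\qquad d_s\le a,\qquad d_s^2\le\nu_sb^2/8.\tag{6}$$

If $a=b$, advancing has zero shortfall and exiting has positive expected shortfall. Then $\nu_s=1$ and $d_s=0$, and (6) holds.

If $a<b$, exiting is worth $1-a$, and advancing is optimal exactly when $\theta=1$. Advancing with probability $\nu$ gives a denominator of $\nu$ bits and expected shortfall
$$d(\nu)=\tfrac12\big((1-\nu)a+\nu(b-a)\big)=\tfrac12\big(a+\nu(b-2a)\big).$$
The minimizer of $d(\nu)^2/\nu$ on $(0,1]$ is $\nu_s=a/\max\{a,b-2a\}$, which gives the first two inequalities in (6). The third follows by comparison with $\nu=1/2$, where the ratio is $b^2/8$.

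Let $q_s=\nu_s\cdots\nu_{\tau-2}$ be the probability of reaching the end of the chain from $s$, with $q_{\tau-1}=1$. Multiplying the first inequality in (6) along the chain gives $q_s\ge y_s$. Since $b^2\le b\le q_{s+1}$, the other two give
$$d_s\le q_s,\qquad d_s^2\le q_s/8.$$

Take $\chi=\theta$, and let $P_t$ record $\theta$ once it has been seen. Whether it has been seen is independent of its value. So $J_t$, in bits, is the probability that $\theta$ is unseen at time $t$.

For a time $t$ with $s=t\bmod\tau\le\tau-2$, let $w_t$ be the probability that the agent is at state $s$ and has not seen $\theta$. An agent that is idle or has seen $\theta$ incurs no shortfall, so $\Delta_t=w_td_s$. An agent that goes on to the end of the chain sees $\theta$ by time $t+\tau$, so $\tau g_t\ge w_tq_s$. At all other times, $\Delta_t=0$. Consequently, for every $t<T$,
$$\Delta_t\le\tau g_t,\qquad \Gamma_{\tau,0,t}\le\tau/8.$$

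Since $J_0=1$, the second inequality and Theorem 1 give the bound $\sqrt{\tau T/8}$. The first inequality and step (a) of (2) show that the potential of Section 3 is nondecreasing when $\lambda=\tau$. The first inequality in (3) then gives the bound $\tau$. ∎
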